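# Variance Preserving Rounding and the Reduction of Variance Estimation to Coin Tossing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing each observation in $[0,1]$ by a random bit with the same expectation reduces inference about a mean to coin tossing. We ask whether there is such a reduction for the variance, and show that there is. An online algorithm turns each term of an i.i.d. sequence of unknown law into one bit. Up to a random naming of the two sides, the bits are exactly the tosses of a coin with the same variance as the data. Coins are therefore least favourable in every decision problem about variances, sequential or not, and there are exact tests of optimal worst-case power. We extend the fixed-sample reduction to a class of U-statistics containing Gini's mean difference, and show that a kernel with values in $\{0,1\}$ admits it if and only if it is triangle-free. For vectors in a cube or ball of dimension two or more, however, $n$ observations yield only $\Theta(\sqrt n)$ exact tosses. This is the worst order that can occur.

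## 1 Introduction

Many questions about the mean of a bounded random variable need only be answered for coins. In this paper we show that the same is true of the variance, and we study how far the principle extends. We first recall the device which is responsible in the case of the mean.

**Theorem 1 (Randomized rounding).** *Let $X_1,X_2,\dots$ be i.i.d. with values in $[0,1]$, and let $U_1,U_2,\dots$ be uniform on $[0,1]$, independent of each other and of the $X_i$. Then the bits $B_i=\mathbf 1\{U_i<X_i\}$ are i.i.d. with expectation $\mathbb EX_1$.*

The rounding needs no knowledge of the distribution and wastes no observation, so any procedure designed for coins can be run on bounded data. This explains why coins are extremal in Hoeffding's inequality [6] and in the minimax estimation of a mean [5]. It is also how Agrawal and Goyal [1] extend Thompson sampling to bounded rewards.

Variance sensitive methods, such as empirical Bernstein bounds and sample variance penalization, require inference about the variance as well. The standard tool concerns the sample variance
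$$V_n(\mathbf X)=\frac1{n(n-1)}\sum_{i<j}(X_i-X_j)^2 .$$

**Theorem 2 (Maurer and Pontil [9, Theorem 10]).** *Let $X_1,\dots,X_n$, $n\ge2$, be i.i.d. with values in $[0,1]$ and variance $\theta$. For either choice of sign, with probability at least $1-\delta$,*
$$\pm\left(\sqrt{V_n(\mathbf X)}-\sqrt\theta\right)\le\sqrt{\frac{2\ln 1/\delta}{n-1}}.$$

The proof rests on Lemma 8 of [9], which comes down to
$$(1+x-y)(1+y-x)(x-y)^2\ge0\qquad\text{for }x,y\in[0,1].\tag{1}$$
Equality holds when $x$ and $y$ are bits, which suggests that coins play a special role here too. Theorem 1 cannot account for this, since it turns the constant $1/2$ into a coin of maximal variance.

The usual substitute is to split the sample into pairs and to work with the squared differences. This gives Hoeffding's bounds for U-statistics [6] and the exact variance test in [10]. But it produces only $\lfloor n/2\rfloor$ bits, of mean $2\theta$. The resulting estimator has asymptotic variance $\theta(1-2\theta)/n$, whereas $n$ tosses of a coin of variance $\theta$ would allow $\theta(1-4\theta)/n$.

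So we ask: *can $n$ observations be rounded to $n$ tosses of a coin with the same variance?*

### 1.1 Main results and rounding algorithm

For $\theta\in[0,1/4]$ let $p\le q$ be determined by $p+q=1$ and $pq=\theta$. The coins of variance $\theta$ have bias $p$ or $q$, and they differ only in the names of their sides. By a *coin sequence of variance $\theta$* we mean the result of choosing one of the two biases with probability $1/2$, once, and then tossing independently. We will see in Section 2 that the random choice cannot be avoided.

The algorithm uses a cyclic version of the first two factors in (1). For a list of numbers in $[0,1]$ define
$$W(y_1,\dots,y_s)=(1+y_1-y_2)(1+y_2-y_3)\cdots(1+y_s-y_1)\ \ge 0 .$$
Thus $W(y_1)=1$. For the empty list we set $W=2$.

**Variance preserving rounding (VPR).** Keep a list, initially empty. On reading an observation $x$, do the following.

- If the list is empty, replace it by $(x)$ and output a fair bit.
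- Otherwise write the list as $(\mathbf z,y)$, where $y$ is its last entry. Replace it by $(\mathbf z,y,x)$, $(\mathbf z,x,y)$ or $\mathbf z$, with probabilities proportional to
$$W(\mathbf z,y,x),\qquad W(\mathbf z,x,y),\qquad (x-y)^2\,W(\mathbf z).$$
In the first two cases output the bit which has so far been output more often. In the third case output the other bit.

**Theorem 3.** *Let $X_1,X_2,\dots$ be i.i.d. with values in $[0,1]$ and variance $\theta$. Then the output $B_1,B_2,\dots$ of VPR is a coin sequence of variance $\theta$. Each step takes a bounded number of arithmetic operations.*

Because the algorithm is online, the reduction applies to adaptive procedures.

**Corollary 4.** *Suppose that a procedure draws independent observations from $K$ sources with laws on $[0,1]$, choosing adaptively which source to sample and when to stop. Let its loss be a nonnegative function of these choices, its final decision and the variances of the sources.*

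*For every procedure $A$ for Bernoulli sources there is a procedure for arbitrary sources whose risk is the average risk of $A$ over the $2^K$ Bernoulli instances with the same variances. In particular, the minimax risk over all laws on $[0,1]$ equals the minimax risk over Bernoulli laws.*

The closest earlier result we know is due to Ferguson and Kuo [3]. For one source and squared error they show that Bernoulli laws are least favourable when $2\le n\le13$ and $n\ne4$. They have a similar result for a weighted squared error when $n\le11$. Corollary 4 covers every sample size and every loss.

Martinez-Taboada and Ramdas [8] have improved Theorem 2 in a different direction. Their intervals adapt asymptotically to the fourth moment, and can be shorter than ours for laws far from a coin. Our statements are exact for finite $n$ and optimal in the worst case at each value of the variance.

Which other functionals can be preserved? If two observations yield two tosses, then $2\theta=\Pr\{B_1\ne B_2\}$ is the expectation of a function of two observations. So let $h:\mathcal X^2\to[0,1]$ be a symmetric *kernel*, and put
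$$\theta(\mu)=\tfrac12\,\mathbb E\,h(X,X'),\qquad (X,X')\sim\mu^2 .$$
The variance corresponds to $h(x,y)=(x-y)^2$. We call $h$ *admissible* if $\theta(\mu)\le1/4$ for all $\mu$, so that the required coin exists.

For admissible $h$, let $R_h(n)$ be the supremum of those $r$ for which some randomized map $\mathcal X^n\to\{0,1\}^r$ takes $\mu^n$, for every $\mu$, to the first $r$ terms of a coin sequence of variance $\theta(\mu)$. We call $h$ *roundable* if it is admissible and $R_h(n)\ge n$ for all $n$. The problem is akin to that of a Bernoulli factory [7], but here the number of inputs is fixed.

**Theorem 5.** *A kernel $h$ is roundable under either of the following conditions.*

*(a) It is triangle-free, that is, $h(x,y)h(y,z)h(z,x)=0$ for all $x,y,z$.*

*(b) For some $g:\mathcal X\to[0,1]$ and all $x,y$ we have $h(x,y)\le g(x)(1-g(y))+g(y)(1-g(x))$.*

*A kernel with values in $\{0,1\}$ is roundable if and only if it is triangle-free. For $\gamma>0$, the kernel $|x-y|^\gamma$ on $[0,1]$ is roundable if and only if $\gamma\ge1$.*

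The case $\gamma=1$ is Gini's mean difference. Condition (a) covers the pairwise losses of bipartite ranking, which vanish on pairs with equal labels. The combinatorial fact behind Theorem 5 is known in another guise: complements of triangle-free graphs have $e$-positive chromatic symmetric functions [12, Exercise 7.47]. We have not seen it connected with sampling.

In both equivalences of Theorem 5, admissibility turns out to be the only obstacle. Our last main result shows that this is far from true in general.

**Theorem 6.** *Let $h$ be admissible.*

*(i) If $n\ge r(r+1)/2$, then $R_h(n)\ge r$. Hence $R_h(n)>\sqrt{2n}-3/2$.*

*(ii) Suppose that $\theta(\mu)=1/4$ for some $\mu$ with finite support $\{z_1,\dots,z_L\}$, and that the matrix $\big(1-2h(z_a,z_b)\big)_{a,b}$ has rank at least two. Then $R_h(n)=O(\sqrt n)$.*

**Corollary 7.** *Let $\mathcal X$ be the cube $[0,1]^d$ with $h(x,y)=\|x-y\|^2/d$, or a Euclidean ball of dimension $d$ and diameter one with $h(x,y)=\|x-y\|^2$. Then*
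$$R_h(n)=n\ \text{ if }d=1,\qquad R_h(n)=\Theta(\sqrt n)\ \text{ if }d\ge2 .$$
*For the ball in an infinite-dimensional Hilbert space and $n\ge 2$ we have $\sqrt{2n}-3/2<R_h(n)\le\frac\pi2\sqrt n$.*

Thus the variance of the loss of one hypothesis can be rounded without waste, while the average of the variances of two hypotheses cannot.

Theorems 3, 5 and 6 are proved in Sections 2, 3 and 4 respectively. Section 5 derives Corollary 4, exact tests and confidence bounds.

### 1.2 Notation

All sets and functions are taken to be measurable. With $p$ and $q$ as above we write
$$T_s(\theta)=p^s+q^s=2^{1-s}\sum_{k}\binom s{2k}(1-4\theta)^k .\tag{2}$$
This is a polynomial of degree $\lfloor s/2\rfloor$, and $T_0=2$. For $\theta>1/4$ the numbers $p,q$ are complex conjugates, so
$$T_s(\theta)=2\theta^{s/2}\cos s\alpha,\qquad\text{where }\cos\alpha=\frac1{2\sqrt\theta},\quad0<\alpha<\frac\pi2 .\tag{3}$$

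A binary word $\mathbf b$ has *type* $(j,s)$ if one symbol occurs $j$ times and the other $j+s$ times, with $s\ge0$. A coin sequence of variance $\theta$ begins with such a word with probability
$$P_{\mathbf b}(\theta)=\tfrac12\left(p^jq^{j+s}+q^jp^{j+s}\right)=\tfrac12\,\theta^j\,T_s(\theta).\tag{4}$$

A *$k$-matching* is a set of $k$ disjoint unordered pairs from $\{1,\dots,n\}$. Let $h$ be a kernel, $\mathbf x\in\mathcal X^n$, and let $F$ be a polynomial of degree at most $n/2$. We obtain $\widehat F(\mathbf x)$ from $F(\theta)$ by replacing each power $\theta^k$ with the average of $\prod_{\{i,j\}\in M}\frac12h(x_i,x_j)$ over all $k$-matchings $M$. Then $\widehat F$ is a symmetric, unbiased estimator of $F(\theta(\mu))$. For $F(\theta)=\theta$ it is
$$V_n^h(\mathbf x)=\frac1{n(n-1)}\sum_{i<j}h(x_i,x_j).$$

## 2 Rounding with preservation of the variance

The proof of Theorem 3 depends on two properties of $W$. One is an identity which balances the three moves of the algorithm. The other links $W$ to the variance.

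**Lemma 8.** *(i) For every list $\mathbf z$, possibly empty, and all $x,y$,*
$$W(\mathbf z,y,x)+W(\mathbf z,x,y)+(x-y)^2W(\mathbf z)=W(\mathbf z,x)+W(\mathbf z,y).$$
*(ii) If $\mu$ has variance $\theta$, then $\int W\,d\mu^s=T_s(\theta)$ for all $s\ge0$.*

**Proof.** Let
$$A(x)=\begin{pmatrix}1\\-x\end{pmatrix}\begin{pmatrix}1+x&1\end{pmatrix}=\begin{pmatrix}1+x&1\\-x-x^2&-x\end{pmatrix}.$$
The row vector at $x$ times the column vector at $y$ is $1+x-y$. Hence $A(x)^2=A(x)$ and
$$W(y_1,\dots,y_s)=\operatorname{tr}A(y_1)\cdots A(y_s),$$
also for $s=0$. The matrix
$$A(x)-A(y)=(x-y)\begin{pmatrix}1&0\\-1-x-y&-1\end{pmatrix}$$
has square $(x-y)^2I$. Expanding this square gives
$$A(y)A(x)+A(x)A(y)+(x-y)^2I=A(x)+A(y).$$
Multiplying on the left by the product of the $A(z_i)$ and taking traces proves (i).

The matrix $\mathbb EA(X)$ has trace $1$ and determinant $\mathbb EX^2-(\mathbb EX)^2=\theta$, so its eigenvalues are $p$ and $q$. By independence, $\int W\,d\mu^s=\operatorname{tr}(\mathbb EA(X))^s=p^s+q^s$. ∎

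We can now check that VPR is well defined. By induction the current list has $W>0$, because a move is only made if its weight is positive. By Lemma 8 (i) the three weights then have a positive sum. Also by induction, the list has length $s$ whenever the output so far has type $(j,s)$. So one bit is in the strict majority whenever the list is nonempty.

The next lemma gives the joint law of the output and the list.

**Lemma 9.** *Let the $X_i$ be i.i.d. with law $\mu$ and variance $\theta$, and let $\mathbf Y_n$ be the list after $n$ steps. For every word $\mathbf b\in\{0,1\}^n$ of type $(j,s)$ and every bounded $f$ on $[0,1]^s$,*
$$\mathbb E\big[f(\mathbf Y_n)\,\mathbf 1\{(B_1,\dots,B_n)=\mathbf b\}\big]=\tfrac12\theta^j\int fW\,d\mu^s .\tag{5}$$

**Proof.** For $n=0$ this holds because the empty list has $W=2$. We assume (5) for $\mathbf b$ and prove it for the two extensions of $\mathbf b$ by one bit.

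If $s=0$, then $\mathbf b$ has probability $\theta^j$. Both extensions have type $(j,1)$, and for each of them the left side of (5) is $\frac12\theta^j\int f\,d\mu$, as required.

Let $s\ge1$ and write $S=W(\mathbf z,x)+W(\mathbf z,y)$. The new observation is independent of the past. By the induction hypothesis and Lemma 8 (i), the left side of (5) for an extension is
$$\tfrac12\theta^j\int_{S>0}\frac{W(\mathbf z,y)}{S}\,G(\mathbf z,x,y)\,d\mu^{s-1}(\mathbf z)\,d\mu(x)\,d\mu(y),$$
where
$$G=\begin{cases}(fW)(\mathbf z,y,x)+(fW)(\mathbf z,x,y)&\text{for the majority bit,}\\(x-y)^2\,(fW)(\mathbf z)&\text{for the minority bit.}\end{cases}$$
Both $G$ and $S$ are symmetric in $x$ and $y$, and $G$ vanishes where $S$ does. Exchanging $x$ and $y$ and averaging replaces the fraction by $1/2$. The expression therefore equals $\frac14\theta^j\int G\,d\mu^{s+1}$.

For the majority bit this is $\frac12\theta^j\int fW\,d\mu^{s+1}$, and the new type is $(j,s+1)$. For the minority bit it is $\frac12\theta^{j+1}\int fW\,d\mu^{s-1}$, because $\mathbb E(X-X')^2=2\theta$, and the new type is $(j+1,s-1)$. ∎

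**Proof of Theorem 3.** Take $f=1$ in Lemma 9 and apply Lemma 8 (ii). Every word then has the probability (4).

If $\mathbf z$ is nonempty, the factors $1+z_i-z_{i+1}$ between its consecutive entries are common to the three weights and cancel. What remains involves only $x$, $y$ and the two ends of $\mathbf z$, so each step has bounded cost. ∎

Theorem 3 cannot be improved in either of the two obvious ways.

First, the random naming of the sides is needed. Suppose that a fixed number of observations could always be turned into one bit of the same variance. Let $\mu$ put mass $t$ at $1/2$ and mass $1-t$ at $0$. The expectation $\beta(t)$ of the bit would be a polynomial with $(1-2\beta(t))^2=1-t+t^2$. The right side is not the square of a polynomial.

Second, $n$ observations cannot give more than $n$ tosses. For any admissible kernel,
$$R_h(n)\le n\quad\text{if }h(a,a)=h(b,b)=0\text{ and }h(a,b)=1\text{ for some }a,b.\tag{6}$$
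Indeed, the point masses at $a$ and $b$ have $\theta=0$, so the inputs $(a,\dots,a)$ and $(b,\dots,b)$ must produce constant words. Under the uniform law on $\{a,b\}$ the input is constant with probability $2^{1-n}$, and an output of length $r$ is constant with probability $2^{1-r}$. Hence $r\le n$.

## 3 Rounding for triangle-free kernels

For general kernels we have no matrix representation. Instead we reduce Theorem 5 to the nonnegativity of certain unbiased estimators. We start from an observation of Halmos [4].

**Lemma 10.** *If $G:\mathcal X^n\to\mathbb R$ is symmetric and $\int G\,d\mu^n=0$ for all finitely supported $\mu$, then $G=0$.*

**Proof.** Fix $\mathbf x$. The integral of $G$ against $(\sum_ia_i\delta_{x_i})^n$ is a homogeneous polynomial in the $a_i$ which vanishes for positive $a_i$, and hence identically. Its coefficient of $a_1\cdots a_n$ is $n!\,G(\mathbf x)$. ∎

Call a polynomial $F$ *$n$-positive* if there is a bounded $G\ge0$ with $F(\theta(\mu))=\int G\,d\mu^n$ for all $\mu$. We use three properties of this notion.

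- An $n$-positive polynomial is $(n+1)$-positive, and $\theta$ is $2$-positive.
- The product of an $n$-positive and an $m$-positive polynomial is $(n+m)$-positive, since the two estimators can be given disjoint samples.
- If $\deg F\le n/2$, then $F$ is $n$-positive if and only if $\widehat F\ge0$ on $\mathcal X^n$. This follows by symmetrizing $G$ and applying Lemma 10.

**Lemma 11.** *Let $h$ be admissible and $r\le n$. Then $R_h(n)\ge r$ if and only if $\theta^jT_{r-2j}$ is $n$-positive for all $0\le j\le r/2$. If this holds with $r=n\ge2$, the rounding can be chosen so that $\mathbb E[V_n(\mathbf B)\mid\mathbf X]=V_n^h(\mathbf X)$.*

**Proof.** If a rounding exists, the conditional probability that it outputs $\mathbf b$ is a nonnegative unbiased estimator of the polynomial $P_{\mathbf b}$ in (4).

Conversely, on input $\mathbf x$, output $\mathbf b\in\{0,1\}^r$ with probability $\widehat{P_{\mathbf b}}(\mathbf x)$. These numbers are nonnegative and have the right expectations. They sum to one, because $\sum_{\mathbf b}P_{\mathbf b}=1$ and $F\mapsto\widehat F$ is linear. The last assertion follows in the same way from $\sum_{\mathbf b}V_n(\mathbf b)P_{\mathbf b}(\theta)=\theta$. ∎

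The next lemma is a special case of a classical property of clique polynomials (see Cartier and Foata [2], and Scott and Sokal [11]). We include the standard induction.

**Lemma 12.** *Let $E$ be the edge set of a triangle-free graph on $\{1,\dots,s\}$. Then the formal power series*
$$-\ln\Big(1-\sum_ia_i+\sum_{\{i,j\}\in E}a_ia_j\Big)$$
*has nonnegative coefficients.*

**Proof.** Let $Z_I$ be the polynomial in parentheses for the subgraph induced on $I$. Let $i\in I$, and let $N$ be the set of neighbours of $i$ in $I$. Since $N$ spans no edge, $Z_N=1-\sum_{j\in N}a_j$. Therefore
$$Z_I=Z_{I\setminus i}-a_iZ_N=Z_{I\setminus i}\,(1-Q),\qquad\text{where }Q=a_iZ_N/Z_{I\setminus i}.$$
We show by induction on $|I|$ that $-\ln Z_I$ and all ratios $Z_J/Z_I$ with $J\subseteq I$ have nonnegative coefficients. This is trivial for $I=\emptyset$, and the ratio is trivial for $J=I$. Otherwise choose $i\in I\setminus J$. The series $Q$ has no constant term, and by the induction hypothesis it has nonnegative coefficients. The claim follows from
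$$\frac{Z_J}{Z_I}=\frac{Z_J}{Z_{I\setminus i}}\sum_{k\ge0}Q^k,\qquad-\ln Z_I=-\ln Z_{I\setminus i}+\sum_{k\ge1}\frac{Q^k}k .\qquad∎$$

**Proof of Theorem 5.** Assume (a) or (b). Fix $s\ge1$ and $\mathbf x\in\mathcal X^s$, and write $h_{ij}=h(x_i,x_j)$. We show that $\widehat{T_s}(\mathbf x)\ge0$.

Write $T_m(\theta)=\sum_kc_{m,k}\theta^k$. Expanding $-\ln\big((1-pu)(1-qu)\big)$ and setting $v=\theta u^2$ gives the formal identity
$$-\ln(1-u+v)=\sum_{m\ge1}\frac1m\sum_kc_{m,k}\,u^{m-2k}v^k .$$
Substitute $u=\sum_ia_i$ and $v=\sum_{i<j}h_{ij}a_ia_j$. Only $m=s$ contributes to the coefficient of $a_1\cdots a_s$. In $u^{s-2k}v^k$ this coefficient is
$$(s-2k)!\,k!\sum_M\prod_{\{i,j\}\in M}h_{ij},$$
where $M$ runs over the $k$-matchings. There are $s!/(2^kk!(s-2k)!)$ of these, so
$$(s-1)!\,\widehat{T_s}(\mathbf x)=\text{the coefficient of }a_1\cdots a_s\text{ in }-\ln(1-u+v).\tag{7}$$
If $(h_{ij})$ is the adjacency matrix of a triangle-free graph, then (7) is nonnegative by Lemma 12.

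In general, (7) is a fixed linear combination of the products $\prod_{\{i,j\}\in M}h_{ij}$. It therefore suffices to construct a random triangle-free graph which contains each matching $M$ with probability equal to this product, and to take expectations.

Under (a), include the edges independently with probabilities $h_{ij}$. Under (b), label the vertices with independent bits of expectations $g(x_i)$, and let $d_{ij}\ge h_{ij}$ be the probability that $i$ and $j$ receive different labels. Join differently labelled vertices independently with probabilities $h_{ij}/d_{ij}$. The resulting graph is bipartite, and disjoint edges appear independently with probabilities $h_{ij}$.

So $T_s$ is $s$-positive for every $s$. In particular $T_s(\theta(\mu))\ge0$ for all $s$, which by (3) forces $\theta(\mu)\le1/4$. Moreover $\theta^jT_{n-2j}$ is $n$-positive, so $h$ is roundable by Lemma 11.

If a kernel with values in $\{0,1\}$ violates (a) at $x,y,z$, then $\mu=(\delta_x+\delta_y+\delta_z)/3$ has $\theta(\mu)\ge1/3$. Such a kernel is not admissible.

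For $\gamma\ge1$ we have $|x-y|^\gamma\le|x-y|\le x(1-y)+y(1-x)$, which is (b). For $\gamma<1$, put mass $\epsilon$ at $1/2$ and split the rest equally between $0$ and $1$. Then
$$2\theta(\mu)=\tfrac12+(2^{1-\gamma}-1)\epsilon+O(\epsilon^2),$$
which exceeds $1/2$ for small $\epsilon>0$. ∎

## 4 One dimension versus two

This section proves Theorem 6 and Corollary 7. For the lower bound on $R_h(n)$ we factor $T_s$ and give each factor its own block of observations.

**Proof of Theorem 6 (i).** For $s\ge1$ let $\phi_l=(2l-1)\pi/(2s)$, where $1\le l\le\lfloor s/2\rfloor$. Pairing conjugate roots in $p^s+q^s=\prod_{\omega^s=-1}(p-\omega q)$ gives
$$T_s(\theta)=\prod_l\left(1-4\theta\cos^2\phi_l\right)=\prod_l\left(\sin^2\phi_l+(1-4\theta)\cos^2\phi_l\right).$$
Comparing the constant and linear terms in $1-4\theta$ with those of (2), we find
$$\sum_l\cot^2\phi_l=\binom s2 .$$

Admissibility, applied to the empirical measure of $N\ge2$ points, gives $4V_N^h\le N/(N-1)$. So the estimator $1-4V_N^h\cos^2\phi_l$ is nonnegative as soon as $N\ge1+\cot^2\phi_l$. The $l$-th factor is therefore $N_l$-positive for an integer $N_l\le2+\cot^2\phi_l$.

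Since $\sum_lN_l\le s+\binom s2=s(s+1)/2$, the polynomial $T_s$ is $s(s+1)/2$-positive. If $s=r-2j$, then $2j+s(s+1)/2\le r(r+1)/2\le n$, so Lemma 11 gives $R_h(n)\ge r$. The largest $r$ with $r(r+1)/2\le n$ satisfies $(r+3/2)^2>(r+1)(r+2)>2n$. ∎

For the upper bound we evaluate $\widehat{T_r}$ on a sample whose frequencies match $\mu$ as closely as possible.

Let $\mu$ be as in Theorem 6 (ii), with weights $w_a>0$. Write $\kappa=1-2h$, so that $1-4\theta=\mathbb E\kappa(X,X')$. By admissibility, the quadratic form of the matrix $(\kappa(z_a,z_b))$ is nonnegative on the positive orthant. It vanishes at the interior point $w$, so the matrix is positive semidefinite.

Let $\rho$ be its rank. Then there are vectors $v_a$ spanning $\mathbb R^\rho$ with
$$\kappa(z_a,z_b)=\langle v_a,v_b\rangle,\qquad\|v_a\|\le1,\qquad\sum_aw_av_a=0 .$$
Let $\zeta$ be a standard Gaussian vector in $\mathbb R^\rho$, and define $\Gamma\ge0$ by
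$$\Gamma^2=\sum_aw_a\langle\zeta,v_a\rangle^2=\langle\zeta,\Sigma\zeta\rangle .$$
The matrix $\Sigma$ is positive definite.

**Lemma 13.** *Let $\mathbf x^{(n)}\in\mathcal X^n$ consist of $n_a$ copies of each $z_a$, where $|n_a-nw_a|\le1$. Fix $t>0$ and let $r=\lfloor t\sqrt n\rfloor$. Then*
$$2^{r-1}\,\widehat{T_r}(\mathbf x^{(n)})\to\mathbb E\cos(t\Gamma)\qquad\text{as }n\to\infty .$$

**Proof.** Take $n\ge\max(L^2,t^2)$, so that $r\le n$. By (2) and Lemma 10, the left side equals $\sum_k\binom r{2k}U_k$, where $U_k$ is the average of $\prod_{\{i,j\}\in M}\kappa(x_i,x_j)$ over the $\binom n{2k}(2k-1)!!$ different $k$-matchings.

Put $\xi_i=\langle\zeta,v_a\rangle$ when $x_i=z_a$, and define the random polynomial
$$\Pi_n(u)=\prod_{i=1}^n\left(1+\frac{u\,\xi_i}{\sqrt n}\right)=\sum_lC_{n,l}\,u^l .$$
By Wick's formula, the expectation of a product of $2k$ of the $\xi_i$ is the sum of $\prod\kappa(x_i,x_j)$ over the perfect matchings of their indices. Hence, for $2k\le r$,
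$$\binom r{2k}U_k=\frac{n^k\binom r{2k}}{\binom n{2k}}\cdot\frac{\mathbb E\,C_{n,2k}}{(2k-1)!!}.\tag{8}$$
The first fraction is at most $n^k(r/n)^{2k}\le t^{2k}$, and it converges to $t^{2k}$.

We have
$$|\xi_i|\le\|\zeta\|,\qquad\Big|\sum_i\xi_i\Big|\le L\|\zeta\|,\qquad\frac1n\sum_i\xi_i^2\to\Gamma^2 .$$
For fixed $\zeta$, expanding the logarithm shows that $\Pi_n(u)\to e^{-u^2\Gamma^2/2}$ locally uniformly in $u\in\mathbb C$. Thus $C_{n,2k}\to(-\Gamma^2/2)^k/k!$.

To exchange limits we use the inequality $|1+y|\le\exp(\operatorname{Re}y+|y|^2/2)$. It gives
$$|\Pi_n(u)|\le\exp\left(|u|\,\|\zeta\|+|u|^2\|\zeta\|^2/2\right).$$
For $k\ge1$, Cauchy's estimate on the circle $|u|=\sqrt k/\|\zeta\|$ then yields $|C_{n,2k}|\le(e^2\|\zeta\|^2/k)^k$. Since $\mathbb E\|\zeta\|^{2k}\le\rho^k(2k-1)!!$, the term (8) is bounded in absolute value by $(e^2\rho t^2/k)^k$. This bound is summable and independent of $n$.

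Dominated convergence, first in $\zeta$ and then in $k$, gives the limit
$$\sum_k\frac{(-1)^kt^{2k}\,\mathbb E\Gamma^{2k}}{2^kk!\,(2k-1)!!}=\sum_k\frac{(-1)^kt^{2k}\,\mathbb E\Gamma^{2k}}{(2k)!}=\mathbb E\cos(t\Gamma).\qquad∎$$

For $\rho=1$ the limit is a Gaussian function of $t$, and so it is positive. In every higher rank it changes sign, and this is what separates one dimension from two.

**Proof of Theorem 6 (ii).** The function $\varphi(t)=\mathbb E\cos(t\Gamma)$ is even and continuous, with $\varphi(0)=1$. For $\epsilon>0$,
$$\int_{\mathbb R}\varphi(t)\,e^{-\epsilon^2t^2/2}\,dt=\frac{\sqrt{2\pi}}\epsilon\,\mathbb E\,e^{-\Gamma^2/(2\epsilon^2)}=\frac{\sqrt{2\pi}}{\epsilon\sqrt{\det(I+\Sigma/\epsilon^2)}}=O(\epsilon^{\rho-1}).$$
As $\rho\ge2$, this tends to zero with $\epsilon$, which would be impossible if $\varphi$ were nonnegative. So $\varphi(t)<0$ for some $t>0$.

By Lemma 13, the polynomial $T_r$ with $r=\lfloor t\sqrt n\rfloor$ is not $n$-positive once $n$ is large. Lemma 11 then gives $R_h(n)<t\sqrt n$. ∎

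**Proof of Corollary 7.** On the cube, $\theta(\mu)$ is the average variance of the coordinates. On the ball it is $\mathbb E\|X-\mathbb EX\|^2$. Both are at most $1/4$, so Theorem 6 (i) applies. The case $d=1$ follows from Theorem 3 and (6).

For the cube with $d\ge2$, take $\mu$ uniform on the vertices. There $\kappa(x,y)=\frac1d\sum_l(2x_l-1)(2y_l-1)$, which has rank $d$. For the ball centred at $0$, take $\mu$ uniform on the four points $\pm e_1/2,\pm e_2/2$. There $\kappa(x,y)=4\langle x,y\rangle$, which has rank two. In both cases $\theta(\mu)=1/4$, so Theorem 6 (ii) applies.

In infinite dimension, let $\mathbf x$ list the $n$ vertices of a regular simplex centred at $0$ and inscribed in the ball. Then $\frac12h(x_i,x_j)=\theta^*:=n/(4(n-1))$ for all $i\ne j$, so $\widehat{T_s}(\mathbf x)=T_s(\theta^*)$. The corresponding angle in (3) is $\alpha=\arcsin n^{-1/2}\le\pi/4$.

By (6) and Lemma 11 we have $\cos s\alpha\ge0$ for all $s\le R_h(n)$. Hence $R_h(n)\le\pi/(2\alpha)\le\frac\pi2\sqrt n$. ∎

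## 5 Application to testing and confidence bounds

We begin with the general reduction announced in the introduction.

**Proof of Corollary 4.** Pass each source through its own independent copy of VPR, and run $A$ on the bits. Each bit requested by $A$ costs exactly one observation. By Theorem 3 the $K$ bit sequences have the same joint law as if one of the $2^K$ Bernoulli instances had been chosen uniformly at the start. This gives the formula for the risk, and with it one inequality between the minimax risks. The other inequality holds because Bernoulli laws are laws on $[0,1]$. ∎

As a concrete case we construct an exact test. Run VPR on $n\ge2$ observations and let $J$ be the number of occurrences of the rarer bit. The law of $J$ depends only on $\theta$: it is that of $\min(N,n-N)$, with $N$ binomial $(n,p)$. Let $U$ be an independent uniform variable on $[0,1]$, and let $H_\theta$ be the distribution function of $J+U$.

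**Theorem 14.** *Let $0<\theta_0\le1/4$ and $0<\delta<1$. Consider the test of the hypothesis $\theta\ge\theta_0$ which rejects when $H_{\theta_0}(J+U)\le\delta$.*

*It has level $\delta$, and it rejects with probability exactly $\delta$ under every law on $[0,1]$ of variance $\theta_0$. For every $\theta_1<\theta_0$ it maximizes, among all tests of level $\delta$, the smallest power over the laws of variance $\theta_1$.*

**Proof.** Exactness holds because $H_{\theta_0}$ is continuous. For $\theta>0$ and a word of length $n$, formula (4) reads
$$P_{\mathbf b}(\theta)=\theta^{n/2}\cosh(s\eta),\qquad\text{where }s=n-2j,\quad\eta=\tfrac12\ln(q/p).$$
If $\theta_1<\theta_0$, then $\eta_1>\eta_0\ge0$, so $\cosh(s\eta_1)/\cosh(s\eta_0)$ increases with $s$. For $\theta=0$ we have $J=0$. Coin sequences thus have a monotone likelihood ratio in $J$.

It follows that the test has level $\delta$. By the Neyman–Pearson lemma it is also most powerful for a coin sequence of variance $\theta_0$ against one of variance $\theta_1$.

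Any competing test has size at most $\delta$ on a coin sequence of variance $\theta_0$. Its average power at the two coins of variance $\theta_1$ is therefore at most the power of our test, and the latter is the same for all laws of variance $\theta_1$. ∎

The set $\{\theta:H_\theta(J+U)>\delta\}$ is thus a one-sided confidence interval with coverage exactly $1-\delta$ under every law on $[0,1]$. The other side is treated in the same way.

If randomization is unwelcome, it can be averaged out. This works for every roundable kernel, and so for Gini's mean difference and for ranking losses. We write $\mathrm{kl}(a,p)$ for the relative entropy of a coin of bias $a$ with respect to a coin of bias $p$.

**Corollary 15.** *Let $h$ be roundable, $n\ge2$ and $\mathbf X\sim\mu^n$. Let $N$ be binomial $(n,p)$, where $p\le1/2$ and $p(1-p)=\theta(\mu)$. Then for every convex $f$,*
$$\mathbb Ef\big(V_n^h(\mathbf X)\big)\le\mathbb Ef\left(\frac{N(n-N)}{n(n-1)}\right).$$
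*If $\hat p\in[0,1/2]$ is defined by $\hat p(1-\hat p)=\frac{n-1}nV_n^h(\mathbf X)$, then*
$$\Pr\{\hat p\ge a\}\le e^{-n\,\mathrm{kl}(a,p)}\ \ \text{for }p\le a\le\tfrac12,\qquad\Pr\{\hat p\le a\}\le2e^{-n\,\mathrm{kl}(a,p)}\ \ \text{for }0\le a\le p .$$

**Proof.** The first inequality follows from Lemma 11 and Jensen's inequality.

Let $\hat D=n(1-2\hat p)$ and $D=n-2N$. Then $\hat D^2=n^2-4n(n-1)V_n^h$ and $D^2=n^2-4N(n-N)$, so the same convex comparison holds between $\hat D^2$ and $D^2$. For $\lambda\ge0$ the functions $e^{-\lambda\sqrt u}$ and $\cosh(\lambda\sqrt u)$ are convex in $u\ge0$. Therefore
$$\mathbb Ee^{-\lambda\hat D}\le\mathbb Ee^{-\lambda|D|}\le\mathbb Ee^{-\lambda D},\qquad\mathbb Ee^{\lambda\hat D}\le2\,\mathbb E\cosh\lambda D\le2\,\mathbb Ee^{\lambda D},$$
where the last step uses $p\le1/2$. Markov's inequality, with the usual Chernoff choice of $\lambda$ for the binomial law, completes the proof. ∎

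Whenever $\mathcal X$ contains two points as in (6), the convex comparison is an equality for a suitable law on these points, so the exponents are best possible.

For $0<\theta<1/4$ and a small deviation $\epsilon$ from $\theta$, the exponent is $n\epsilon^2/(2\theta(1-4\theta))$ to leading order. Hoeffding's pairing argument has $1-2\theta$ in place of $1-4\theta$, and the self-bounding argument of [9] has $1$.

## 6 Conclusion

Bounded observations can be converted, one for one, into tosses of a coin with the same variance. Worst-case inference about the variance is therefore exactly a problem about coins. For a fixed sample size the same conversion exists for triangle-free kernels and for Gini's mean difference. For vectors in a cube or ball, the number of exact tosses drops to order $\sqrt n$.

Several problems remain. We have not determined which growth rates of $R_h(n)$ occur between $\sqrt n$ and $n$, nor the constant between $\sqrt2$ and $\pi/2$ in Corollary 7. Our upper bounds concern exact simulation only, and approximate rounding of vectors may be much cheaper.

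Finally, Maurer and Pontil prove Theorem 2 for independent variables which need not be identically distributed, and the convex comparison does not extend to that setting. If $X_1=X_2=0$ and $X_3,X_4$ are independent coins of bias $3/5$, then $\mathbb EV_4=6/25$, and $V_4$ takes its maximal value with probability $0.36$. For a coin of variance $6/25$ this probability is only $0.3456$. It would be interesting to know what replaces the coin there.
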